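# Larger Buffers Make Utilities Easier to Learn: The Minimax Regret of Learning-NUM with Finite Buffers

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Learning-NUM framework of Fu and Modiano, a network operator learns unknown concave utilities from feedback that arrives only when jobs leave the network. Queueing therefore appears to be an obstacle to learning. We ask what happens when queueing is limited, by giving both the learner and the best dynamic policy buffers of size $b$. We show that learning becomes harder. With noisy utility observations and horizon $T$, the minimax regret is
$$\tilde\Theta\big(T^{3/5}b^{-1/5}+\sqrt T\big)\qquad\text{for every } b\in[1,\infty].$$
More precisely, let $G$ be the gap between the static upper bound on utility and the utility of the best dynamic policy. We give a policy for multi-hop networks that has regret $\tilde O(T^{2/5}G^{1/5}+\sqrt T)$ without knowing $G$. A matching lower bound holds for two users on one link, even with known link statistics and immediate feedback.

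## 1 Introduction

Network Utility Maximization (NUM) allocates the capacity of a network among users with concave utilities. In Learning-NUM, introduced by Fu and Modiano [1], the utilities are unknown. The operator chooses the size of each job and observes its utility after delivery. Regret is measured against the best dynamic policy that knows the instance.

Fu and Modiano obtain regret $\tilde O(T^{3/4})$ with exact observations [1] and $\tilde O(T^{7/8})$ with noisy ones [2]. For bipartite job scheduling with noise they obtain $\tilde O(\sqrt T)$ [3]. Dai and Huang [4] treat adversarial multi-hop networks against slowly varying reference policies. All these works allow unlimited buffers. In [1], long queues cause the central difficulty because they postpone feedback.

This suggests a question: **is it easier to learn the utilities of a network in which little queueing is allowed?** Small buffers limit the outstanding feedback, shrink the state space and weaken the benchmark. Nevertheless, the answer is no. The minimax regret is $\tilde\Theta(T^{3/5})$ for constant buffers. It decreases as $b^{-1/5}$, and reaches $\tilde\Theta(\sqrt T)$ only when $b$ is about $\sqrt T$.

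The intuition is as follows. A large buffer absorbs fluctuations in capacity, so a good policy can use essentially one job size per user. With a small buffer, the job sizes must absorb the fluctuations, and the learner needs to know a whole arc of each utility curve. We measure this effect by the slack $G$ in the static upper bound of [1, Theorem 1]. That bound can no longer stand in for the benchmark, since $G$ can be linear in $T$. Instead, $G$ turns out to determine how much there is to learn.

For known utilities, the loss caused by limited queueing is well studied; see Le, Modiano and Shroff [5] and Qu and Varma [6]. Weber, Bušić and Zhu [7] examine how buffer size enters regret bounds for admission control with unknown arrival rates. Chatterjee and Sen [8] study shape-constrained bandits with exogenous contexts. To our knowledge, the effect of buffer size on the cost of learning utility functions has not been determined before. As an endpoint, our result also improves the exponent $7/8$ of [2] to $1/2$ under the conventions of Section 2.

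We use several established ideas. The policy is optimistic and works in episodes [9], with confidence sets defined by tests on intervals [10]. Its analysis uses a one-sided form of the eluder counting argument [11], three-point concavity arguments as in [12], and piecewise linear approximation of convex functions [13]. The exponent $3/5$ reflects the $n^{-2/5}$ rate of convex regression [14]. We also use Lyapunov drift [15] and a hypercube lower bound in the manner of Assouad [16].

Section 2 gives the model, and Section 3 studies the slack $G$. Section 4 presents the policy and its regret bound. Section 5 proves the lower bound. Sections 6 and 7 discuss applications and open questions. The longer proofs of lemmas are in Appendix A.

## 2 Model and Problem Formulation

The network is a directed graph $(\mathcal V,\mathcal E)$ with $K$ job classes. Class $k$ has source $s_k$ and destination $d_k\ne s_k$, and has a queue at every node other than $d_k$. Let $N\ge K$ be the total number of queues. Time runs over $t=1,\dots,T$, where $T\ge3$. The network states $\omega(t)$ are i.i.d. with law $p$.

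### 2.1 Traffic Model and Network Dynamics

In state $\omega$, the available transmission vectors $a=(a_{ij}^k)$ form a known nonempty compact set $\Lambda(\omega)\subseteq[0,A]^{|\mathcal E|K}$. Class-$k$ traffic never leaves $d_k$. Rates may be lowered: if $0\le a'\le a\in\Lambda(\omega)$, then $a'\in\Lambda(\omega)$.

After seeing $\omega(t)$, the operator chooses job sizes $r(t)\in[0,1]^K$ and transmissions $a(t)\in\Lambda(\omega(t))$. The queues start empty and evolve as
$$Q(t+1)=Q(t)+D(r(t),a(t)),\qquad D_i^k(r,a)=r_k\mathbf 1\{i=s_k\}+\sum_ja_{ji}^k-\sum_ja_{ij}^k .$$
With **buffer size** $b\in[1,\infty]$, a decision is feasible if all coordinates of $Q(t+1)$ lie in $[0,b]$. Traffic is never dropped. The decision $(0,0)$ is always feasible.

The law $p$ may be unknown. Let $d(\omega,\omega')$ be the $\ell_1$ Hausdorff distance between $\Lambda(\omega)$ and $\Lambda(\omega')$, and let $d_W$ be the associated Wasserstein-1 distance.

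**Assumption 1.** The operator has estimates $\hat p_t$, computed from $\omega(1),\dots,\omega(t-1)$, with $\mathbb E\,d_W(\hat p_t,p)\le\kappa/\sqrt t$ for all $t$.

For any unknown law on a finite set of states, the empirical law satisfies this assumption. For links with independent capacities having arbitrary unknown laws on $[0,A]$, the product of the empirical marginals does.

### 2.2 Utility Model

Each utility $f_k$ is an unknown member of
$$\mathcal F=\{g:[0,1]\to\mathbb R\ :\ g\text{ is concave, nondecreasing and 1-Lipschitz},\ g(0)=0\}.$$
We write $f(r)=\sum_kf_k(r_k)$.

Jobs of a class are delivered in order: job $t$ is delivered once $d_k$ has received $\sum_{s\le t}r_k(s)$ units of class-$k$ traffic. For a class with one route, this is FIFO service. With several routes, it treats traffic within a class as interchangeable.

On delivery, the operator earns $f_k(r_k(t))$ and observes
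$$y_k(t)=f_k(r_k(t))+\xi_k(t).$$
The noises are centered, 1-sub-Gaussian, and independent of each other and of the states.

Let $U(\pi)$ be the utility of the jobs delivered by time $T$ under policy $\pi$, and let $Y(\pi)=\sum_tf(r(t))$. At most one job per class is partly delivered. Hence **the undelivered jobs always have total size at most $Nb+K\le 2Nb$**. Since $f_k(x)\le x$,
$$Y(\pi)-2Nb\le U(\pi)\le Y(\pi).\tag{1}$$

### 2.3 Problem Formulation

A policy is *admissible* if it uses only $T$, $b$, the network description and its observations. Let $U_b^*$ be the supremum of $\mathbb EU$ over all non-anticipating policies with buffer size $b$, including those that know $f$ and $p$.

**Definition 1 (Regret).** The regret of an admissible policy with buffer size $b$ is $R_b(\pi)=U_b^*-\mathbb EU(\pi)$.

Constants $c,C>0$ may change from line to line and depend only on the graph, $K$, $A$ and $\kappa$. We write $\asymp$ for equality up to such constants. The symbols $\tilde O$ and $\tilde\Theta$ also hide powers of $\log T$.

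## 3 Bounds on the Optimal Utility

Let $\bar\Lambda$ be the set of means $\mathbb Ea$ of random vectors with $a\in\Lambda(\omega)$ and $\omega\sim p$. It is compact, convex and closed under lowering rates. The static problem of [1] can be written as
$$\mathrm{OPT}=\max\{f(r):r\in[0,1]^K,\ a\in\bar\Lambda,\ D(r,a)=0\}.$$

**Definition 2 (Static gap).** $G_b=T\cdot\mathrm{OPT}-U_b^*$.

We first show how to repair a decision that violates the buffer constraints. Let $\Pi$ denote coordinatewise clipping to $[0,b]$.

**Lemma 1.** Let $0\le b<\infty$, $Q\in[0,b]^N$, $(r,a)\ge0$ and $z=Q+D(r,a)$. There is a pair $0\le(r',a')\le(r,a)$ such that $z'=Q+D(r',a')$ lies in $[0,b]^N$ and
$$\|r-r'\|_1+\|z'-\Pi z\|_1\le\|z-\Pi z\|_1.\tag{2}$$

*Proof.* The pairs $0\le(r',a')\le(r,a)$ satisfying (2) form a compact set containing $(r,a)$. Choose one that minimizes $\|r'\|_1+\|a'\|_1$.

Suppose a coordinate of $z'$ exceeds $b$. Then some transmission or admission into that queue is positive. Lower it by a small $\eta>0$. That queue's term in (2) falls by $\eta$, and at most one other term rises, by at most $\eta$. This contradicts minimality. If a coordinate of $z'$ is negative, lower an outgoing transmission in the same way. ∎

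The second part of the next theorem says that, when $G_b$ is small, good policies mostly use job sizes at which each utility is close to one supporting line.

**Theorem 1.** We have $G_b\ge0$ for every $b$. For finite $b$:

(a) $G_b\le C(T/b+b)$.

(b) There are $\lambda_1,\dots,\lambda_K\in[-1,1]$ such that the convex functions
$$\Delta_k(x)=\max_{y\in[0,1]}\big(f_k(y)-\lambda_ky\big)-\big(f_k(x)-\lambda_kx\big)$$
satisfy, under every admissible policy $\pi$,
$$\mathbb E\sum_{t,k}\Delta_k(r_k(t))\le G_b+R_b(\pi)+Nb.$$

*Proof.* The inequality $G_b\ge0$ is [1, Theorem 1]. To see it here, decompose a policy's expected time-averaged flow into paths and cycles, and keep the paths that reach the destinations. They form a feasible static solution. Concavity and monotonicity then give $\mathbb EU\le T\cdot\mathrm{OPT}$.

(a) Let $L(z)=\sum_i\ell(z_i)$, where $\ell'(x)$ is $2x/b-1$ clipped to $[-1,1]$. The function $L$ is 1-Lipschitz in $\ell_1$, has a $(2/b)$-Lipschitz gradient, and satisfies $L(z)=L(\Pi z)+\|z-\Pi z\|_1$.

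Let $r^*$ be optimal for the static problem. In each slot, draw $a\in\Lambda(\omega(t))$ independently of the past, with $\mathbb ED(r^*,a)=0$. Put $z=Q(t)+D(r^*,a)$ and use the repaired decision of Lemma 1. By (2),
$$f(r(t))-L(Q(t+1))\ge f(r^*)-L(z).$$
Smoothness gives $\mathbb EL(z)\le\mathbb EL(Q(t))+C/b$. Summing over $t$ gives $\mathbb EY\ge T\cdot\mathrm{OPT}-CT/b-Nb$. Now apply (1).

(b) Lemma 1 with buffer size zero shows that $f(r)-\|D(r,a)\|_1\le\mathrm{OPT}$ on $[0,1]^K\times\bar\Lambda$. By the minimax theorem, some $\lambda\in[-1,1]^N$ satisfies $f(r)-\lambda\cdot D(r,a)\le\mathrm{OPT}$ on this whole set. Let $\lambda_k$ be its coordinate at the source queue of class $k$. The maximum over the job sizes can be written as
$$f(r)+\sum_k\Delta_k(r_k)-\lambda\cdot D(r,a)\le\mathrm{OPT},$$
where the left side does not depend on $r$. Every policy has $\mathbb Ea(t)\in\bar\Lambda$. Therefore
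$$\mathbb EY+\mathbb E\sum_{t,k}\Delta_k(r_k(t))\le T\cdot\mathrm{OPT}+\lambda\cdot\mathbb EQ(T+1)\le T\cdot\mathrm{OPT}+Nb.$$
The claim follows from $\mathbb EY\ge U_b^*-R_b(\pi)$. ∎

## 4 Online Scheduling Policy

Our policy, Optimistic Planning with Alarms (OPA), follows the dynamic program of the most favorable utilities consistent with the data. It replans when the feedback shows that it has overestimated by more than $b$, which is also the order of the cost of changing plans.

If $b>\sqrt T$, the policy runs with buffer size $\sqrt T$. We therefore describe it for $b\le\sqrt T$.

### 4.1 The Planner

For utilities $g\in\mathcal F^K$ and a state law $q$, set $V_0=0$ and
$$H_n(Q,\omega)=\max_{(r,a)\text{ feasible}}\big\{g(r)+V_{n-1}(Q+D(r,a))\big\},\qquad V_n(Q)=\mathbb E_{\omega\sim q}H_n(Q,\omega).$$

**Lemma 2.** For every $n$,
$$|H_n(Q,\omega)-H_n(Q',\omega')|\le\|Q-Q'\|_1+2d(\omega,\omega').$$
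There is a number $\rho(g,q)$ such that $|V_n(Q)-n\rho(g,q)|\le Nb$ for all $n$ and $Q$. Moreover,
$$|\rho(g,q)-\rho(g',q')|\le\sum_k\|g_k-g_k'\|_\infty+2d_W(q,q').$$

### 4.2 Confidence Sets and Alarms

Let $\bar r_k(t)=\lfloor Tr_k(t)\rfloor/T$. This rounding is used only in the statistics. A *block* of class $k$ is a set of slots
$$B=\{s\in[t_1,t_2]:\bar r_k(s)\in I\},$$
where $I$ is an interval. The block is *observed* once job $t_2$ of class $k$ has been delivered. Put
$$Z_k(g,B)=\sum_{s\in B}\big(g(\bar r_k(s))-y_k(s)\big),\qquad\beta=1+\sqrt{2\log(8KT^5)}.$$
The confidence set $\mathcal C_k$ consists of the $g\in\mathcal F$ with $|Z_k(g,B)|\le\beta\sqrt{|B|}$ for every observed block. If there is no such $g$, set $\mathcal C_k=\mathcal F$.

**Algorithm 1 (OPA).** Repeat the following episode until time $T$.

1. Set $q=\hat p_\tau$, where $\tau$ is the largest power of two not exceeding the current slot. Choose $g\in\prod_k\mathcal C_k$ to maximize $\rho(g,q)$.
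2. In each slot $t$, take a decision attaining $H_{T-t+1}(Q(t),\omega(t))$ for the model $(g,q)$. Collect the feedback of delivered jobs.
3. End the episode after slot $t$ if $t+1$ is a power of two or if an *alarm* occurs. An alarm means that, for some $k$, an observed block $B$ within the current episode satisfies
$$Z_k(g_k,B)>\beta\sqrt{|B|}+b.$$

The maximum in Step 1 exists because the confidence sets are compact in the uniform norm and $\rho$ is continuous.

### 4.3 Policy Analysis

**Theorem 2.** Under Assumption 1, for every $b\in[1,\infty]$ and $f\in\mathcal F^K$,
$$R_b(\mathrm{OPA})\le C\big(\sqrt T+T^{2/5}G_b^{1/5}\big)\log^5T.$$
In particular, $R_b(\mathrm{OPA})\le C\big(\sqrt T+T^{3/5}b^{-1/5}\big)\log^5T$.

The proof uses three lemmas, in which $b\le\sqrt T$. Let $g^t$ be the utilities in use in slot $t$, and define the overestimate
$$e_k(t)=\big(g_k^t(\bar r_k(t))-f_k(\bar r_k(t))\big)^+.$$
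Let $\Omega_0$ be the event that $|Z_k(f_k,B)|\le\beta\sqrt{|B|}$ for all classes and all blocks.

**Lemma 3.** $\mathbb P(\Omega_0)\ge1-1/T$.

Each alarm certifies an overestimate of at least $b$, which pays for the change of plan. This gives the following decomposition.

**Lemma 4.** $R_b(\mathrm{OPA})\le C\big(\mathbb E\sum_{t,k}e_k(t)+b\log T+\sqrt T\big)$.

The next lemma is the main step. Near its supporting line, a concave function is approximated by few linear pieces. On each piece it can be overestimated only a limited number of times, whichever job sizes the network calls for. The parameter $m$ appears only in the analysis.

**Lemma 5.** On $\Omega_0$, for every $k$ and every $m\ge1$,
$$\sum_te_k(t)\le\frac{10\log T}{m^2}\sum_t\Delta_k(\bar r_k(t))+C\big(\sqrt{mT}+mb\big)\log^4T.$$

*Proof of Theorem 2.* First let $b\le\sqrt T$, and write $R=R_b(\mathrm{OPA})$ and $G=G_b$. Each $\Delta_k$ is 2-Lipschitz, so rounding changes its sum over $t$ by at most 2. Also $e_k(t)\le1$. Lemmas 3–5 and Theorem 1(b) therefore give, for some constant $C_1\ge1$,
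$$R\le\frac{C_1\log T}{m^2}(G+R+b)+C\big(\sqrt{mT}+mb\big)\log^4T.$$
Choose
$$m=\max\big\{\sqrt{2C_1\log T},\ (G^2/T)^{1/5}\big\}.$$
The coefficient of $R$ on the right is then at most $1/2$, so
$$R\le C\big(\sqrt T+T^{2/5}G^{1/5}+bG^{2/5}T^{-1/5}\big)\log^5T.$$
Theorem 1(a) gives $G\le CT/b$. Hence $bG^{1/5}\le Cb^{4/5}T^{1/5}\le CT^{3/5}$, and the third term is at most a constant times the second. Both claims follow.

For $b>\sqrt T$, we have $G_b\le G_{\sqrt T}\le C\sqrt T$ and
$$R_b(\mathrm{OPA})\le G_{\sqrt T}+R_{\sqrt T}(\mathrm{OPA})\le C\sqrt T\log^5T.\qquad∎$$

## 5 Lower Bound on the Regret

Consider the *shared link*: two classes use one link whose capacity $c(t)$ is uniform on $[1/2,1]$. Thus $N=2$ and $a_1(t)+a_2(t)\le c(t)$. The observation noise is standard Gaussian. All constants in this section are absolute.

**Theorem 3.** Let $b\in[1,\infty]$ and $\sqrt T\le\Gamma\le\max\{\sqrt T,T/b\}$. For every admissible policy $\pi$ on the shared link, there are $f_1,f_2\in\mathcal F$ with
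$$G_b\le C\Gamma\qquad\text{and}\qquad R_b(\pi)\ge c\,T^{2/5}\Gamma^{1/5}.$$
This holds even if $\pi$ knows the capacity law and receives each observation at the end of the slot in which the job is injected.

Taking the largest $\Gamma$ and applying Theorem 2 answers our question.

**Corollary 1.** For every $b\in[1,\infty]$, the minimax regret on the shared link is $\tilde\Theta(T^{3/5}b^{-1/5}+\sqrt T)$. No network satisfying Assumption 1 has minimax regret of a larger order, up to logarithms.

### 5.1 A Reference Instance

Let $b\le\sqrt T$ and $\nu\in(0,1]$. We first choose a queue process and its prices, and then define a utility for which those prices are the marginal utilities.

Write $c(t)=2(\mu+\zeta_t)$, where $\mu=3/8$ and $\zeta_t$ is uniform on $[-u,u]$ with $u=1/8$. Let
$$\chi=\mathbb E\cosh(\zeta_t/b)=\frac{\sinh(u/b)}{u/b}.$$
For $|z|\le b/2+u$, define
$$h(z)=b\operatorname{arsinh}\!\Big(\frac{\sinh(z/b)}{\chi}\Big),\qquad\lambda(z)=\frac12+\frac\nu4\sinh(z/b).$$
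Let $\bar h$ be $h$ clipped to $[-b/2,b/2]$, and let $X(z)=\mu+\bar h(z)-z$.

We have
$$h'(z)=\Big(1+\frac{\chi^2-1}{\cosh^2(z/b)}\Big)^{-1/2},\qquad\frac{u^2}{3b^2}\le\chi^2-1\le\frac{u^2}{2b^2}.$$
Since $|z/b|\le5/8$, it follows that
$$c/b^2\le1-h'(z)\le u^2/(4b^2).\tag{3}$$
Thus $X$ is continuous and strictly decreasing, with values in $[\mu-u,\mu+u]$.

Define $f_0$ by $f_0(0)=0$ and $f_0'(X(z))=\lambda(z)$, extending $f_0'$ continuously by constants on both sides. Then $f_0$ is continuously differentiable, belongs to $\mathcal F$, and satisfies $|f_0'-1/2|\le\nu/4$.

No clipping occurs for $|z|\le b/2$. By (3), $X$ maps this interval onto $I_0=[\mu-w,\mu+w]$, where $w\asymp1/b$. Also, for some constants $0<c_1\le c_2$,
$$c_1\nu b\le-f_0''\le c_2\nu b\qquad\text{on the interior of }I_0.\tag{4}$$

The *reference process* starts at $q_1=-b/2$ and follows
$$z_t=q_t-\zeta_t,\qquad q_{t+1}=\bar h(z_t),\qquad x_t=X(z_t),\qquad\lambda_t=\lambda(z_t)=f_0'(x_t).$$
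If each class injects $x_t$ and transmits $\mu+\zeta_t$, both queues equal $q_t+b/2\in[0,b]$. This defines a feasible policy. Put $Y_0=2\sum_t\mathbb Ef_0(x_t)$.

**Lemma 6.**

(a) Every non-anticipating policy with buffer size $b$ satisfies
$$\mathbb E\sum_t\lambda_t\big(r_1(t)+r_2(t)-2x_t\big)\le2b.$$

(b) From any initial point $q_1\in[-b/2,b/2]$, we have $\mathbb P(x_t\in I_0)\ge1/2$ for every $t$, and $\sum_{t\le T}\mathbb E|x_t-\mu|\le CT/b$. For every Borel set $S\subseteq I_0$,
$$\mathbb E\,\#\{t\le T:x_t\in S\}\le CT|S|/w.$$

### 5.2 Proof of Theorem 3

We draw the utilities at random and bound the average regret. Both constructions below use the following standard estimate.

Suppose the utilities are indexed by a uniform $\theta\in\{-1,1\}^m$ and always lie within $\epsilon$ of one fixed function in the uniform norm. Let $\mathcal H_t$ contain the entire capacity sequence, the learner's random seed, and the observations of all jobs injected before slot $t$. Put $\hat\theta(t)=\mathbb E[\theta\mid\mathcal H_t]$. Then
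$$\mathbb E\|\hat\theta(t)\|_2^2\le2\sum_jI(\theta_j;\mathcal H_t)\le2I(\theta;\mathcal H_t)\le2T\epsilon^2\qquad(t\le T+1).\tag{5}$$
The first step is Pinsker's inequality, and the second uses independence of the signs. For the third, bound the mutual information by the average relative entropy to the experiment with the fixed utility. Each of at most $2T$ observations contributes at most $\epsilon^2/2$.

Let $C_0$ be a large constant, chosen below.

**Case 1: $\Gamma\le C_0\sqrt T$.** Take one sign $\theta$, let $\epsilon=1/(4\sqrt T)$, and set
$$f_1(x)=(1/2+\theta\epsilon)x,\qquad f_2(x)=(1/2-\theta\epsilon)x.$$
Sending a job of size $c(t)$ of the better class in each slot earns $T\cdot\mathrm{OPT}$ in expectation. Thus $G_b=0$.

The learner earns at most $\sum_t[(a_1(t)+a_2(t))/2+\theta\epsilon(a_1(t)-a_2(t))]$. Since $a(t)$ is $\mathcal H_t$-measurable, (5) shows that its average regret is at least
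$$\epsilon\sum_t\mathbb E\big[c(t)(1-|\hat\theta(t)|)\big]\ge\frac{\epsilon T}2\Big(1-\frac1{\sqrt8}\Big)\ge\frac{\sqrt T}{16}.$$
This proves the theorem in Case 1.

**Case 2: $\Gamma>C_0\sqrt T$.** Now $b\le T/\Gamma<\sqrt T$. Use the reference instance with $\nu=\Gamma b/T$, and let
$$m=\big\lceil M(\Gamma^2/T)^{1/5}\big\rceil.$$
We choose the constant $M$ large first, and $C_0$ large afterwards. Since $C_0\sqrt T<\Gamma\le T$, we have $T>C_0^2$, so we may assume $m\le T$.

*The utilities.* Partition $I_0$ into intervals $I_1,\dots,I_m$ of length $\delta=2w/m$, with left endpoints $\alpha_j$. Set
$$\epsilon=\frac{c_1\nu b\delta^2}{2\pi^2}\asymp\frac{\Gamma}{Tm^2},\qquad\Psi_v(x)=\epsilon\sum_jv_j\sin^2\!\Big(\frac{\pi(x-\alpha_j)}\delta\Big)\mathbf 1\{x\in I_j\}.$$
For $v\in[-1,1]^m$, both $\Psi_v$ and $\Psi_v'$ vanish at all interval endpoints, and $|\Psi_v''|\le c_1\nu b$ almost everywhere. By (4), $f_0+\Psi_v\in\mathcal F$. We take
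$$f_1=f_0+\Psi_\theta,\qquad f_2=f_0-\Psi_\theta.$$

For all $r,x\in[0,1]$,
$$f_0(r)+\Psi_v(r)\le f_0(x)+f_0'(x)(r-x)+\epsilon\sum_j|v_j|\mathbf 1\{x\in I_j\}.\tag{6}$$
Indeed, after deleting the bump whose interval contains $x$, the left side is concave in $r$ and has the same tangent as $f_0$ at $x$.

*An informed policy gains order $\epsilon T$.* Let $s_t=\Psi_\theta'(x_t)/(2c_2\nu b)$. Modify the reference policy by adding $s_t$ to the job size and transmission of class 1, and subtracting $s_t$ from those of class 2.

If $x_t\notin I_0$, then $s_t=0$. If $x_t\in I_j$, the bound on $\Psi_\theta''$ shows that $|s_t|$ is at most the distance from $x_t$ to the nearer endpoint of $I_j$. So the job sizes stay in $I_0$ and the transmissions stay nonnegative. Both queues and the total transmission are unchanged, and the policy is feasible.

On $I_0$, both utilities have second derivative at least $-2c_2\nu b$. Hence
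$$f_1(x_t+s_t)+f_2(x_t-s_t)\ge2f_0(x_t)+\frac{\Psi_\theta'(x_t)^2}{2c_2\nu b}.$$
The subset of $I_0$ on which $|\Psi_\theta'|<\gamma\epsilon/\delta$ has measure at most $C\gamma w$. Take $\gamma$ to be a small constant. By Lemma 6(b), the expected number of slots with $|\Psi_\theta'(x_t)|\ge\gamma\epsilon/\delta$ is at least $T/4$. Using (1) and the definition of $\epsilon$, we obtain, for every $\theta$,
$$U_b^*\ge Y_0+c_3\epsilon T-4b,\tag{7}$$
where $c_3>0$ does not depend on $M$.

*The static gap is $O(\Gamma)$.* Static feasibility requires $r_1+r_2\le2\mu$. Thus (6) at $x=\mu$ gives $\mathrm{OPT}\le2f_0(\mu)+2\epsilon$. On the other hand,
$$f_0(x)\ge f_0(\mu)+\tfrac12(x-\mu)-\tfrac\nu4|x-\mu|,\qquad\sum_t\mathbb E(x_t-\mu)=\mathbb Eq_{T+1}-q_1\ge0.$$
Lemma 6(b) now gives $Y_0\ge2Tf_0(\mu)-C\nu T/b$. By (7),
$$G_b\le2\epsilon T+C\Gamma+4b\le C\Gamma.$$

*The learner gains much less.* Given $\mathcal H_t$, the mean utilities are $f_0\pm\Psi_{\hat\theta(t)}$, and $r(t)$ and $x_t$ are determined. Apply (6) at $x=x_t$, followed by Lemma 6(a):
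$$\mathbb EY(\pi)\le Y_0+2b+2\epsilon\sum_{t,j}\mathbb E\big[\mathbf 1\{x_t\in I_j\}|\hat\theta_j(t)|\big].$$
Let $n_j=\#\{t\le T:x_t\in I_j\}$. Since $|\hat\theta_j(t)|$ is a submartingale, the last sum is at most $\mathbb E\sum_jn_j|\hat\theta_j(T+1)|$.

After any visit to $I_j$, the expected number of later visits is at most $CT/m$, by the Markov property and Lemma 6(b). Therefore
$$\mathbb E\sum_jn_j^2\le2(1+CT/m)\,\mathbb E\sum_jn_j\le CT^2/m.$$
Cauchy–Schwarz and (5) give
$$\mathbb EU(\pi)\le\mathbb EY(\pi)\le Y_0+2b+C\epsilon^2T\sqrt{T/m}.\tag{8}$$

By (7) and (8), the average regret is at least
$$\epsilon T\big(c_3-C\epsilon\sqrt{T/m}\big)-6b.$$
Here $\epsilon\sqrt{T/m}\le CM^{-5/2}$. Choose $M$ so that the bracket is at least $c_3/2$. The average regret is then at least $cT^{2/5}\Gamma^{1/5}-6\sqrt T$. For large $C_0$, the second term is at most half the first. Some value of $\theta$ attains at least the average, which completes the proof. ∎

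## 6 Applications

**Database query.** The shared link is a version of the database example of [1], with two users and fluctuating processing capacity. By Corollary 1, for $1/2\le\alpha\le3/5$, worst-case regret $\tilde O(T^\alpha)$ is attainable exactly when $b$ is at least $T^{3-5\alpha}$, up to logarithms. Faster feedback does not reduce this requirement.

**Video streaming.** Suppose videos cross a wired network with one state and a convex set of transmission rates. Repeating an optimal static decision keeps all queues empty, so $G_b=0$. OPA then has regret $\tilde O(\sqrt T)$ at every buffer size. The additional cost of learning therefore requires both limited buffers and variation in the available service.

## 7 Conclusion and Future Directions

We determined the minimax regret of Learning-NUM with noisy observations at every buffer size, up to logarithms. In the worst case, the benefit of absorbing capacity fluctuations outweighs the cost of delayed feedback. The rate is governed by the static gap, through $T^{2/5}G_b^{1/5}+\sqrt T$.

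Three questions remain. First, OPA solves dynamic programs over all the queues, and we make no claim that it is computationally efficient. Second, our lower bound uses a continuous capacity law, so the exact rate for a fixed finite set of states is open. Third, we do not know whether Assumption 1 can be removed when the buffers are small.

## Appendix A: Proofs of Lemmas

### A.1 Proof of Lemma 2

Assume inductively that $V_{n-1}$ is 1-Lipschitz in $\ell_1$. Let $(r,a)$ be optimal at $(Q,\omega)$, with next queue vector $y$. Choose $\tilde a\in\Lambda(\omega')$ with $\|\tilde a-a\|_1\le d(\omega,\omega')$. Apply Lemma 1 to $z=Q'+D(r,\tilde a)$. Since $y\in[0,b]^N$,
$$\|r-r'\|_1+\|z'-y\|_1\le\|z-\Pi z\|_1+\|\Pi z-y\|_1=\|z-y\|_1\le\|Q-Q'\|_1+2d(\omega,\omega').$$
The repaired decision is feasible at $(Q',\omega')$ and loses at most the left side in value. By symmetry, the bound on $H_n$ follows. Averaging shows that $V_n$ is 1-Lipschitz.

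In particular, $\max V_n-\min V_n\le Nb$. The sequence $\max V_n$ is subadditive and $\min V_n$ is superadditive. By Fekete's lemma they have a common growth rate $\rho$, and $\min V_n\le n\rho\le\max V_n$.

Finally, replacing $(g,q)$ by $(g',q')$ changes each step of the recursion by at most $\sum_k\|g_k-g_k'\|_\infty+2d_W(q,q')$. Add these errors over $n$ steps, divide by $n$, and let $n\to\infty$. ∎

### A.2 Proof of Lemma 3

Fix $k$, $t_1$, an interval $I$ with endpoints on the grid, and $n\le T$. Sum the noises of the first $n$ slots $s\ge t_1$ with $\bar r_k(s)\in I$, or of all such slots if there are fewer. Each slot is selected before its noise is drawn. The exponential supermartingale bound shows that the sum exceeds $(\beta-1)\sqrt n$ in absolute value with probability at most $2e^{-(\beta-1)^2/2}$.

There are at most $4KT^4$ choices, so a union bound gives failure probability at most $1/T$. Rounding adds at most $n/T\le\sqrt n$ to a block of size $n$. ∎

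### A.3 Proof of Lemma 4

Let $q^t$ and $V^t$ be the state law and value functions in use in slot $t$, and put $d_t=d_W(q^t,p)$. The law $q^t$ equals $\hat p_\tau$ for a deterministic $\tau>t/2$. Thus $\sum_t\mathbb Ed_t\le C\sqrt T$.

The state $\omega(t)$ is independent of the past. By Lemma 2,
$$\mathbb E\big[g^t(r(t))+V^t_{T-t}(Q(t+1))\mid\text{past}\big]\ge V^t_{T-t+1}(Q(t))-2d_t.$$
Within an episode, the value terms telescope along each sample path. If $n_{\rm ep}$ is the number of episodes, Lemma 2 gives
$$\mathbb E\sum_tg^t(r(t))\ge\mathbb E\sum_t\rho(g^t,q^t)-2Nb\,\mathbb En_{\rm ep}-C\sqrt T.\tag{9}$$

On $\Omega_0$, the true utilities belong to all the confidence sets. Hence
$$\rho(g^t,q^t)\ge\rho(f,q^t)\ge\rho(f,p)-2d_t.$$
Since $0\le\rho\le K$, the complement of $\Omega_0$ costs at most $K$ in the expected sum.

On $\Omega_0$, an alarm on a block $B$ implies
$$\sum_{s\in B}e_k(s)\ge Z_k(g_k,B)-Z_k(f_k,B)>b.$$
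Episodes are disjoint, at most $2+\log_2T$ of them end without an alarm, and always $n_{\rm ep}\le T$. Therefore
$$b\,\mathbb En_{\rm ep}\le\mathbb E\sum_{t,k}e_k(t)+Cb\log T.$$

Finally, $g_k^t-f_k$ is 1-Lipschitz, so $Y\ge\sum_tg^t(r(t))-\sum_{t,k}e_k(t)-K$. The dynamic program for $(f,p)$ bounds the expected admitted utility of every policy, so $U_b^*\le T\rho(f,p)+Nb$. Combining these bounds with (9) and (1) proves the lemma. ∎

### A.4 Proof of Lemma 5

We need two elementary facts.

**Lemma 7.** Let $z_1,\dots,z_n$ be multiples of $1/T$ in an interval $J\subseteq[0,1]$, and let $\epsilon>0$. Suppose there are concave functions $\varphi_i$ on $J$ with
$$\varphi_i(z_i)>9\epsilon,\qquad|\varphi_i(z_j)|\le3\epsilon\quad(j<i).$$
Then $n\le C\log^2T$.

*Proof.* The points are distinct. If $x,y$ are earlier points and $y$ lies strictly between $x$ and $z_i$, then
$$|z_i-y|>|y-x|.\tag{10}$$
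Otherwise, concavity would give $\varphi_i(z_i)\le3\epsilon+6\epsilon$.

From the third point on, (10) shows that any point outside the convex hull of its predecessors more than doubles the length of that hull. So at most $2+\log_2T$ points enlarge the hull.

Between two enlargements, the hull is a fixed interval $[x,x']$ whose endpoints are earlier points. Consider points $z_j,z_i$, with $j<i$, that arrive during this period in its left half. If $z_i<z_j$, then (10) fails for the earlier pair $x',z_j$. Hence $z_i>z_j$, and (10) for the pair $x,z_j$ gives $z_i-x>2(z_j-x)$. There are therefore at most $\log_2T$ such points. The right half is symmetric. ∎

**Lemma 8.** Let $m\ge1$ and $\epsilon\ge1/T$. The interval $\{x:\Delta_k(x)\le m^2\epsilon\}$ is a union of at most $Cm\log T$ intervals, on each of which $f_k$ is within $\epsilon$ of an affine function.

*Proof.* Since $f_k+\Delta_k$ is affine, it suffices to approximate $\Delta_k$. Split at a minimizer. By symmetry, consider the increasing part, where slopes lie in $[0,2]$. The portion with slope at most $1/T$ varies by at most $\epsilon$ and forms one piece.

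Cut the rest wherever the value crosses a multiple of $m\epsilon$, and wherever the slope crosses a number $(1+1/m)^j/T$. This makes at most $Cm\log T$ cuts. Inside a resulting piece of length $l$, the slopes lie in some interval $[\sigma,(1+1/m)\sigma]$, and $\sigma l\le m\epsilon$. The line of slope $\sigma$ through the left endpoint has error at most $\sigma l/m\le\epsilon$. ∎

*Proof of Lemma 5.* Work on $\Omega_0$, fix $k$, and omit it from the notation. Fix $\epsilon\in[1/T,1]$, an interval $J$ from Lemma 8, and an affine function $\ell$ with $|f-\ell|\le\epsilon$ on $J$.

Call a slot $t$ *bad* if $\bar r(t)\in J$ and $e(t)>10\epsilon$. For such a slot, $\varphi_t=g^t-\ell$ is concave and $\varphi_t(\bar r(t))>9\epsilon$. Call an earlier bad slot $s$ an *exception for $t$* if $|\varphi_t(\bar r(s))|>3\epsilon$. Let $t_0$ be the first slot of the episode containing $t$. We count the exceptions in three groups.

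*Jobs delivered before slot $t_0$.* By concavity, $\{x\in J:|\varphi_t(x)|>3\epsilon\}$ is a union of at most three intervals. On each, $g^t-f$ has constant sign and absolute value greater than $2\epsilon$. All jobs delivered before $t_0$ with rounded size in one such interval form an observed block $B$. Since $g^t$ was in the confidence set,
$$2\epsilon|B|\le|Z(g^t,B)-Z(f,B)|\le2\beta\sqrt{|B|}.$$
This group contains at most $3\beta^2/\epsilon^2$ exceptions.

*Jobs of the current episode delivered before slot $t$.* If such a slot $s$ is bad, then $g^s=g^t$ gives $\varphi_t(\bar r(s))>9\epsilon$. It therefore belongs to the observed block $B$ of the episode's delivered jobs with rounded size in the interval $\{x\in J:\varphi_t(x)>3\epsilon\}$. No alarm has occurred in this episode, so
$$2\epsilon|B|\le Z(g^t,B)-Z(f,B)\le2\beta\sqrt{|B|}+b.$$
Thus $|B|\le4\beta^2/\epsilon^2+b/\epsilon$.

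*All other jobs.* Each was in the network and undelivered either at the start of slot $t_0$ or at the start of slot $t$. A bad job is large, because
$$r(s)\ge g^s(\bar r(s))\ge e(s)>10\epsilon.$$
At each of these two times, the undelivered jobs have total size at most $2Nb$. This group therefore contains at most $Nb/\epsilon$ exceptions.

Every bad slot thus has at most $n_\epsilon=7\beta^2/\epsilon^2+2Nb/\epsilon$ exceptions. Color the bad slots in time order with at most $n_\epsilon+1$ colors, so that no slot shares a color with any of its exceptions. Lemma 7 applies to each color class. There are consequently at most $Cn_\epsilon\log^2T$ bad slots.

Put $S=\sum_t\Delta(\bar r(t))$. At most $S/(m^2\epsilon)$ slots have $\Delta(\bar r(t))>m^2\epsilon$. Summing over the intervals of Lemma 8 gives
$$\#\{t:e(t)>10\epsilon\}\le\frac S{m^2\epsilon}+Cm\log^3T\Big(\frac{\log T}{\epsilon^2}+\frac b\epsilon\Big).$$
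Let $\epsilon_0=\sqrt{m/T}$. If $\epsilon_0>1$, the lemma follows from $e(t)\le1$. Otherwise,
$$\sum_te(t)\le10\epsilon_0T+10\int_{\epsilon_0}^1\#\{t:e(t)>10\epsilon\}\,d\epsilon\le\frac{10S\log T}{m^2}+C\big(\sqrt{mT}+mb\big)\log^4T.\qquad∎$$

### A.5 Proof of Lemma 6

(a) Extend the reference process by one slot. Let $d_t$ be the policy's total backlog minus the reference total $2q_t+b$. Then $d_1=0$ and $|d_t|\le2b$. The reference policy uses all the capacity, so
$$r_1(t)+r_2(t)-2x_t\le d_{t+1}-d_t.$$
Since $0<\lambda_t<1$, summation by parts gives
$$\sum_t\lambda_t\big(r_1(t)+r_2(t)-2x_t\big)\le2b+\sum_{t=1}^T(\lambda_t-\lambda_{t+1})d_{t+1}.$$

Condition on everything through slot $t$, which determines $d_{t+1}$. By symmetry of $\zeta_{t+1}$ and the definition of $h$,
$$\lambda_t-\mathbb E[\lambda_{t+1}\mid\text{past}]=\frac{\nu\chi}4\Big(\sinh\frac{h(z_t)}b-\sinh\frac{\bar h(z_t)}b\Big).$$
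This vanishes unless clipping occurs. If it is positive, both reference buffers are full, so $d_{t+1}\le0$. If it is negative, both are empty, so $d_{t+1}\ge0$. Every term of the last sum therefore has nonpositive expectation.

(b) With probability at least $1/2$, we have $q_t\zeta_t\ge0$. Then $|z_t|\le b/2$, so $x_t\in I_0$.

Let $o_t=(|h(z_t)|-b/2)^+$. By (3),
$$|x_t-\mu|=|q_{t+1}-z_t|\le C/b+o_t.$$
Also,
$$q_{t+1}^2\le h(z_t)^2-bo_t\le z_t^2-bo_t,\qquad\mathbb Ez_t^2=\mathbb Eq_t^2+u^2/3.$$
Summing gives $b\sum_t\mathbb Eo_t\le b^2/4+Tu^2/3\le CT$. Hence $\sum_t\mathbb E|x_t-\mu|\le CT/b$.

For any real $x$, direct integration gives
$$\mathbb E|x-\zeta_t|=|x|+\frac{\big((u-|x|)^+\big)^2}{2u}.$$
Thus, for every real $y$,
$$\mathbb E|q_{t+1}-y|\ge\mathbb E|q_t-y|+\frac u8\,\mathbb P(|q_t-y|\le u/2)-\mathbb E|x_t-\mu|.$$
Summing over $t$ yields
$$\sum_t\mathbb P(|q_t-y|\le u/2)\le C(b+T/b)\le CT/b.$$
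The density of $z_t$ at $y$ is $\mathbb P(|q_t-y|\le u)/(2u)$. Covering this window by two of half the length shows that the sum of these densities over $t$ is at most $CT/b$.

Finally, (3) gives $|X^{-1}(S)|\le Cb^2|S|$ for $S\subseteq I_0$. The expected number of visits to $S$ is therefore at most $CTb|S|\le CT|S|/w$. ∎
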